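\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate,hyperref}

\declaretheorem{theorem}
\declaretheorem{corollary}
\declaretheorem{lemma}
\declaretheorem[style=definition,name=Definition]{defn}
\newcommand{\Yi}{Y^{\mathrm{in}}}
\newcommand{\Yo}{Y^{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}

\title{Causal Context Determines What Counterfactual Fairness\\ Implies and When It Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is counterfactually fair if changing a person's protected class would not change its output. Since counterfactuals are never observed, a common strategy is to read a group fairness criterion off the causal graph and enforce that instead. We determine the limits of this strategy, and of every other method based on one observational distribution, for graphs with an exogenous protected class and arbitrary latent variables and selection. First, we find all constraints that counterfactual fairness places on the joint law of class, label, and prediction. For a binary class and label, exactly five criteria arise: equalized odds, demographic parity, two reweighted forms of parity, and the instrumental inequality. Second, we give a necessary and sufficient graphical condition for the most accurate fair predictor to be identifiable when the learner is not told which part of the input the class affects. Whenever it is identifiable, one explicit formula gives it. Third, we show that this requires a purely spurious association, but that for binary labels an observable dependence assumption adds exactly one further family of graphs. In that family, the class itself causes the label.
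\end{abstract}

\section{Introduction}

Algorithms that assess defendants, patients, and borrowers are usually audited by comparing statistics across groups. The complaint behind a charge of discrimination is often individual: this person would have been treated differently had their race or gender been different. Counterfactual fairness formalizes that complaint \cite{kusner}. It is easy to achieve if we know which part of the input is unaffected by the protected class. For text, images, and most administrative records, we do not.

Anthis and Veitch \cite{av}, building on Veitch et al.\ \cite{veitch}, proposed to get around this with knowledge of the causal context. They paired three common biases with three group fairness metrics, and suggested using tools for those metrics to detect and enforce counterfactual fairness. Their analysis assumes a \emph{purely spurious} association between class and label, and they ask for observable signatures in more general settings. It also infers counterfactual fairness from a group metric by assuming that the predictor is faithful to the graph. Training a predictor to satisfy an independence can create exactly the cancellations that faithfulness excludes.

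Two questions therefore remain. What are \emph{all} the group-level consequences of counterfactual fairness? In which contexts can \emph{any} method learn the best counterfactually fair predictor? We answer both, without assuming faithfulness. Our contributions are as follows.

\begin{enumerate}
\item For every context, we describe the exact set of joint laws of class, label, and fair prediction, including inequality constraints (Theorem~\ref{thm:sig}). In the binary case there are five criteria (Corollary~\ref{cor:five}).
\item We characterize the contexts in which the best fair predictor can be learned, and give one learner that succeeds in all of them (Theorem~\ref{thm:learn}). Elsewhere, every algorithm has an error that does not shrink with the sample size (Corollary~\ref{cor:lower}). When the input reveals the class, risk minimization with or without an equalized odds constraint succeeds wherever any method does (Theorem~\ref{thm:reveal}).
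\item For binary labels, we determine how far one can go beyond purely spurious association if class and label are dependent at every input (Theorem~\ref{thm:beyond}).
\end{enumerate}

As a running example, suppose that race affects whether an offense is recorded, and that a recidivism dataset is then sampled at rates that depend on race and the recorded outcome. This is row (e) of Table~\ref{tab:ex}. A fair predictor need not satisfy any of the three standard metrics here. Nevertheless, it satisfies a testable criterion, and the best fair predictor can be recovered without knowing the error rates or the sampling rates.

\begin{table}[t]
\centering\small
\caption{Eight contexts. The features $Z$ are unaffected by the class $A$, and the features $W$ are affected. The nodes $\tilde Y,U,V$ are latent, and $S$ is selection. The last two columns say whether the best fair predictor can be learned from an encoding of $(Z,W)$ or of $(A,Z,W)$. Rows (a)--(c) are from \cite{av}. Row (h) becomes learnable under the assumption of Theorem~\ref{thm:beyond}.}
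\label{tab:ex}
\medskip
\begin{tabular}{lllcc}
\toprule
Context & Graph & Implied criterion & $(Z,W)$ & $(A,Z,W)$\\
\midrule
(a) Measurement error & $Z\to\tilde Y\to Y\leftarrow A\to W$ & demographic parity & yes & no\\
(b) Selection on label & $Z\to Y\to S\leftarrow A\to W$ & equalized odds & yes & yes\\
(c) Selection on predictors & $Y\leftarrow Z\to S\leftarrow A\to W$ & none & yes & yes\\
(d) Error, label sampling & (a) and $Y\to S$ & parity, weights $v(y)$ & yes & no\\
(e) Error, cell sampling & (a) and $Y\to S\leftarrow A$ & parity, weights $v(a,y)$ & yes & no\\
(f) Both selections & (b) and $Z\to S$ & none & no & no\\
(g) Selection on a cause & $W\leftarrow A\to S\leftarrow U\to Y$, & instrumental & no & no\\
 & $Y\to Z\leftarrow V\to Y$ & & & \\
(h) Mediation by label & $Z\to Y\leftarrow A$, $Y\to W$ & demographic parity & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

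Veitch et al.\ \cite{veitch} derived demographic parity or equalized odds from counterfactual invariance in two families of graphs. Anthis and Veitch \cite{av} gave path conditions for standard metrics, and Fawkes and Evans \cite{fe} obtained independences from adjustment sets. These results concern conditional independence and do not claim to exhaust the implications. In the other direction, independence does not imply counterfactual fairness \cite{fe,silva}. Selection complicates the relationship \cite{fes}, and on image data group fairness methods can do little for counterfactual fairness \cite{jung}.

Positive learning results give sufficient conditions for particular methods. Makar et al.\ \cite{makar} and Makar and D'Amour \cite{md} study reweighting and equalized odds in a purely spurious anti-causal graph. Schrouff et al.\ \cite{schrouff} give conditions for data balancing and compare it with regularization. The positive half of Theorem~\ref{thm:reveal} is in the spirit of these results. The learner in Theorem~\ref{thm:learn} develops the averaged predictor of \cite{av}. Other work finds optimal fair predictors when the relevant latent variable is assumed to be recoverable \cite{lince}. To our knowledge, no earlier condition is necessary and sufficient over all graphs and all algorithms in this setting.

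Our tools come from graphical modeling. Carey et al.\ \cite{carey} characterize interventional equivalence of graphs with latent variables and selection, without enumerating their constraints. Our grouping of noise variables into blocks is related to their canonical graphs, and splitting the label follows \cite{swig}. Evans and Didelez \cite{ed} showed that selection on a collider can leave constraints other than independences. Both they and d'Haultf\oe uille \cite{dh} obtain identification by turning an independence into a linear system, as we do in Theorem~\ref{thm:beyond}. The instrumental inequality is Pearl's \cite{pearl}. Its sharpness for a binary instrument is known \cite{km}, and it has been used to test for direct discrimination in admissions \cite{bhadane}. Our counterexamples combine parity constructions, familiar from \cite{sp}, with re-encoding of the input, familiar from \cite{locatello}.

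\section{Preliminaries and Examples}

The protected class $A$ and label $Y$ take values in fixed finite sets $\mathcal A$ and $\mathcal Y$, each with at least two elements.

\begin{defn}
(Context). A context is a finite DAG $G$ whose nodes are $A$, $Y$, features, latent nodes, and selection nodes $S$. The node $A$ has no parents, and selection nodes have no children. We write $W$ for the features that descend from $A$ and $Z$ for the other features.
\end{defn}

A walk may repeat nodes and edges. It is \emph{open given $C$} if its interior colliders lie in $C$ and its other interior occurrences lie outside $C$. Two sets are d-separated by $C$, written with $\perp_G$, exactly when no walk between them is open given $C$ \cite{shachter}. Throughout, we assume
\[
W\neq\emptyset\qquad\text{and}\qquad Z\not\perp_G Y\mid A,S .
\]
If the first condition fails, every function of the features is fair. If the second fails, $Z$ has no predictive value within any group.

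\begin{defn}
(Model). A model gives each feature and latent node a finite state space of any size, and makes each node a function of its parents and its own independent noise. Selection nodes are binary. We write $P$ for the law given that they all equal $1$, and require $P(a,y)>0$ for all $a,y$. The input is $X=\phi(Z,W)$, where the \emph{encoding} $\phi$ is an injective map into $\mathbb N$.
\end{defn}

The encoding is part of the model and is unknown to the learner, who observes only $(A,Y,X)$ under $P$.

\begin{defn}
(Counterfactual fairness). A predictor $f$ is counterfactually fair if $f(X(a))=f(X(a'))$ almost surely for all $a,a'$, where $X(a)$ is the input under the intervention $A=a$. A model is \emph{regular} if its conditional probability tables are strictly positive and its counterfactually fair predictors are exactly the functions of $Z$.
\end{defn}

Functions of $Z$ are always fair. Regularity says that $Z$ is the whole unaffected component, denoted $X_A^\perp$ in \cite{av}.

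\begin{defn}
(Purely spurious). A context is purely spurious if $W\perp_G Y\mid A,Z,S$.
\end{defn}

\begin{defn}
(Group criteria). A prediction $D$ satisfies \emph{demographic parity} if $D\perp A$, \emph{equalized odds} if $D\perp A\mid Y$, and \emph{calibration} if $Y\perp A\mid D$. It satisfies the \emph{instrumental condition} if there are jointly distributed variables $(Y_a)_{a\in\mathcal A}$ and $(D_y)_{y\in\mathcal Y}$ with
\[
P(y,d\mid a)=\Pr(Y_a=y,\ D_y=d).
\]
A criterion holds \emph{after reweighting by} $v>0$ if it holds for the law proportional to $v(a,y)P(a,y,d)$.
\end{defn}

For finite-valued $D$, checking the instrumental condition is a linear feasibility problem.

To classify contexts, we distinguish walks that point into the label from walks that point out of it.

\begin{defn}
(Links). A link is a walk that is open given $S$ and whose interior avoids $A$ and $Y$. An end at $Y$ is called $\Yi$ if its edge points into $Y$, and $\Yo$ otherwise. For two of the four \emph{terminals} $A,\Yi,\Yo,Z$, we write $u\sim u'$ if a link joins them. An end at $Z$ means an end at any node of $Z$.
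\end{defn}

These six relations can be found by graph search. Our standing assumption on $Z$ says that $\Yi\sim Z$ or $\Yo\sim Z$. We write $A\sim\Yi\sim Z$ when both $A\sim\Yi$ and $\Yi\sim Z$.

\begin{defn}
(Types). Every context has exactly one of the following types.
\begin{center}
\begin{tabular}{ll}
\emph{Odds:} & $A\nsim Z$, and $A\sim\Yi\sim Z$ fails.\\
\emph{Parity:} & $A\nsim Z$, \ $A\sim\Yi\sim Z$, \ $\Yo\nsim\Yi$, \ $\Yo\nsim Z$.\\
\emph{Instrument:} & $A\nsim Z$, \ $A\sim\Yi\sim Z$, \ $\Yo\nsim\Yi$, \ $\Yo\sim Z$.\\
\emph{Unconstrained:} & all other cases.
\end{tabular}
\end{center}
The \emph{admissible weights} are all positive functions $v(a,y)$ if $A\sim\Yo$. Otherwise they are the positive functions of $y$ if $Y$ is an ancestor of a selection node, and the positive constants if it is not.
\end{defn}

In Table~\ref{tab:ex}, row (b) has odds type, rows (a), (d), (e), and (h) have parity type, and row (g) has instrument type. Rows (c) and (f) are unconstrained.

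\section{Counterfactual fairness and group fairness}

An audit records the joint law of class, label, and prediction. The first theorem says which audits a fair predictor can produce. It does not assume a purely spurious association.

\begin{restatable}{theorem}{thmsig}\label{thm:sig}
Let $G$ be a context and $\mathcal D$ a finite set. A law on $\mathcal A\times\mathcal Y\times\mathcal D$ with positive $(A,Y)$ margin is the law of $(A,Y,f(Z))$ for some model and some $f$ if and only if both of the following hold.
\begin{enumerate}
\item If $A$ is linked to neither $\Yi$ nor $\Yo$, then $A\perp Y$.
\item For odds type, the law satisfies equalized odds. For parity type, it satisfies demographic parity after some admissible reweighting. For instrument type, it satisfies the instrumental condition after some admissible reweighting. For unconstrained type, nothing further is required.
\end{enumerate}
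Regular models produce a dense subset of these laws.
\end{restatable}

The first condition concerns only base rates. The second is the \emph{criterion} of the context.

\begin{restatable}{corollary}{corfive}\label{cor:five}
Let $A$ and $Y$ be binary and $|\mathcal D|\ge2$. Over all contexts, exactly five nonvacuous criteria occur: equalized odds; demographic parity; parity after some reweighting $v(y)$; parity after some reweighting $v(a,y)$; and
\begin{equation}\label{eq:pearl}
\sum_d\max_a P(y,d\mid a)\le1\quad\text{for both }y.
\end{equation}
\end{restatable}

Calibration is absent from this list. Under selection on predictors, the best fair predictor is calibrated, but other fair predictors can produce any audit. The correspondence with calibration in \cite{av} therefore needs a restriction on the predictor.

In the running example, the criterion says that some proper mixture of the two label-conditional score distributions in one group equals such a mixture in the other. For a score with many values, this forces a linear dependence among four observable distributions.

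\section{Counterfactual fairness and learning}

We now consider predictors whose values are probability vectors on $\mathcal Y$. The risk is $L(f)=\E_P\|f(X)-e_Y\|^2$, where $e_y$ is the $y$th unit vector. In a regular model, the unique fair risk minimizer is
\[
f^*(X)=P(Y=\cdot\mid Z).
\]
Any other strictly proper loss gives the same $f^*$.

\begin{defn}
(Learnable). A context is learnable if any two regular models with the same law of $(A,Y,X)$ have the same $f^*$.
\end{defn}

This allows the learner unlimited data, unlimited computation, and knowledge of $G$. Our learner uses only the ordinary regressions $R_a(x)=P(Y=\cdot\mid X=x,A=a)$. For a positive array $v$, define
\begin{equation}\label{eq:g}
g_v(x)=\sum_a\lambda_a(x)R_a(x),\qquad
\lambda_a(x)\propto\frac{1}{\sum_y v(a,y)R_a(x)_y},\qquad \sum_a\lambda_a(x)=1 .
\end{equation}

\begin{restatable}{theorem}{thmlearn}\label{thm:learn}
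For a context $G$, the following are equivalent.
\begin{enumerate}
\item $G$ is learnable.
\item $G$ is purely spurious, and it has odds type, has parity type, or satisfies $Y\perp_G A\mid Z,S$.
\item In every regular model, every $g_v$ is counterfactually fair and $f^*=g_v$ for some $v$.
\end{enumerate}
\end{restatable}

One procedure thus works in every learnable context: fit the regressions $R_a$, then minimize $L(g_v)$ over the $|\mathcal A||\mathcal Y|$ entries of $v$. It need not be told which learnable context it is in. The formula is also stable. If every entry of every $R_a(x)$ is estimated within a factor $e^{\pm\varepsilon}$, each $\lambda_a(x)$ changes by at most $e^{\pm2\varepsilon}$. Each entry of $g_v(x)$ then changes by at most $e^{\pm3\varepsilon}$, uniformly in $v$.

The predictor of \cite{av} averages the $R_a$ with fixed group proportions. It is fair, but it can be suboptimal even under selection on label. For example, let $A,Y,Z\in\{\pm1\}$ have law proportional to $(1+ay/2)(1+yz/2)$. At $z=1$, the two regressions give $Y=1$ probabilities $9/10$ and $1/2$. Their average is $7/10$, whereas $f^*$ gives $3/4$. Taking $v=1/P(a,y)$ in \eqref{eq:g} produces the correct weights $5/8$ and $3/8$.

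Outside the learnable contexts, approximate success is impossible too, even if the model is faithful to $G$. Define the unfairness plus excess risk
\[
J(f)=\max_{a,a'}\E\|f(X(a))-f(X(a'))\|^2+\max\{0,L(f)-L(f^*)\}.
\]

\begin{restatable}{corollary}{corlower}\label{cor:lower}
If $G$ is not learnable, there is $c>0$ with the following property. For every $n$ and every algorithm that computes $\hat f$ from $n$ independent observations, some regular model faithful to $G$ has $\E J(\hat f)\ge c$.
\end{restatable}

Formula \eqref{eq:g} uses the fact that every input can occur in every group. A photograph or biography may instead disclose the class. We call the input \emph{revealing} if $X=\phi(A,Z,W)$ for an unknown injective $\phi$, and keep the other definitions unchanged.

\begin{restatable}{theorem}{thmreveal}\label{thm:reveal}
A context is learnable from revealing inputs if and only if it is purely spurious and either (i) it has odds type or (ii) $Y\perp_G A\mid Z,S$. In case (i), every $f$ satisfying equalized odds in a regular model obeys
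\[
\E_P\|f(X)-f^*(X)\|^2\le\kappa\,\bigl(L(f)-L(f^*)\bigr),\qquad \kappa=\max_{a,y}\frac{P(a,y)}{P(a)P(y)},
\]
and $f^*$ is the unique risk minimizer under equalized odds. In case (ii), $f^*$ is the unconstrained risk minimizer and is calibrated.
\end{restatable}

For revealing inputs, this settles when group fairness can be used to obtain $f^*$. It works in the two selection contexts of \cite{av}, with optimality in place of faithfulness. Under measurement error, neither demographic parity nor any other method is guaranteed to work without further assumptions on the errors.

\section{Counterfactual fairness beyond purely spurious association}

Theorem~\ref{thm:learn} shows that a purely spurious association is necessary if the graph is all we assume. One observable condition changes this. Return to inputs $X=\phi(Z,W)$, and call a model \emph{relevant} if $A$ and $Y$ are dependent given $X=x$ for every $x$. Relevant models can exist only if $A\not\perp_G Y\mid Z,W,S$.

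\begin{defn}
(Label-mediated). A context is label-mediated if it has parity type, $A\nsim\Yo$, and $W\perp_G A\mid Y,Z,S$.
\end{defn}

For example, race and conduct may both affect a conviction, which in turn affects later records. This is row (h) of Table~\ref{tab:ex}. The affected features now carry information about the label within each group, so the regressions $R_a$ need not be fair. The remedy is to predict the class from the label. Let $C(x)$ be the matrix with entries $P(A=a\mid Y=y,X=x)$.

\begin{restatable}{theorem}{thmbeyond}\label{thm:beyond}
Let $Y$ be binary and $A\not\perp_G Y\mid Z,W,S$. Then $G$ is learnable within the class of relevant regular models if and only if it satisfies condition 2 of Theorem~\ref{thm:learn} or is label-mediated. In the latter case, $C(X)$ is counterfactually fair and $f^*(X)=P(Y=\cdot\mid C(X))$.
\end{restatable}

In row (h), with $A,Y\in\{0,1\}$, the answer is explicit:
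\[
f^*(x)_1=\frac{P(A=1)-P(A=1\mid Y=0,X=x)}{P(A=1\mid Y=1,X=x)-P(A=1\mid Y=0,X=x)} .
\]

\section{Discussion}

In this setting, six connectivity relations and one ancestry relation determine everything that counterfactual fairness implies for an audit. Two further d-separation checks decide whether the best fair predictor can be learned. These are distinct properties. Selection on predictors permits learning but implies no criterion, while row (g) implies a criterion but does not permit learning. Biases also combine unevenly. Measurement error with selection on label remains learnable, but selection on both label and predictors does not.

The results have limits. We assume an exogenous class, finite state spaces, one observed environment, and, as in \cite{av}, a graph in which the unaffected component of the input has its own nodes. The target $f^*$ is optimal for the sampled population, and transporting it to an unselected population is a separate problem. The impossibility results range over all regular models on a graph, so monotonicity or knowledge of the encoding may overcome them in an application. Confounded protected classes and multiple environments are the natural next cases.

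\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Constructing models}

\begin{lemma}\label{lem:reg}
Given strictly positive tables, append to each feature and latent node an independent uniform coordinate with three values, ignored by its children. Some model with the resulting tables is regular for every encoding, revealing or not.
\end{lemma}

\begin{proof}
Let the noise of each node be a list of independent responses, one for each configuration of its parents (compare \cite{fe}). Let $F(a,z,w)$ be the output of a fair predictor. Fix $z$, classes $a\ne a'$, and values $w,w'$ that differ at every node of $W$. Extend these to two configurations of all nonselection nodes that agree on nondescendants of $A$ and differ at every descendant. Each proper descendant has different parent values in the two configurations. Hence, with positive probability, the interventions $a,a'$ produce exactly these configurations, and so $F(a,z,w)=F(a',z,w')$.

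For any two values of $W$, there is a third that differs from both at every node. Thus $F$ does not depend on $w$, and then it does not depend on $a$.
\end{proof}

We build models along walks whose interiors avoid $A$ and $Y$. Each \emph{occurrence} of a feature or latent node on a walk receives its own \emph{register}, and the state of a node is the tuple of its registers. Each occurrence of a selection node receives a \emph{test}. That node equals $1$ when all its tests pass and an independent fair coin lands heads. At an end $A$ or $\Yo$, the register is the value of the node. At an end $\Yi$, it is an intermediate quantity in the equation for $Y$.

A register or test uses fresh randomness and reads only those neighbors on its walk that point to it. Thus any finite collection of walks defines a model on $G$, even if the walks overlap. A \emph{source} is a feature or latent occurrence with no incoming edge on its walk.

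\subsection{Group fairness criteria}

\thmsig*
\begin{proof}
Split $Y$ into a childless node $\Yi$, which keeps its parents and equation, and a parentless node $\Yo$, which keeps its children. Write $\Pr_{a,y}$ for probabilities in the split model with $A=a$ and $\Yo=y$. Whenever $\Yi=y$, the split and original equations agree. Therefore, if $p$ is the law of $A$ before selection,
\begin{equation}\label{eq:split}
P(a,y,z)\propto p(a)\,{\Pr}_{a,y}(\Yi=y,\ Z=z,\ S=1).
\end{equation}

\emph{Necessity.} A walk from $A$ to $Y$ that is open given $S$ contains a link between them. This proves condition 1.

Next take a walk from $A$ to $Z$ that is open given $Y,S$, and start it at its last visit to $A$. If it avoids $Y$, then $A\sim Z$. Otherwise $Y$ occurs only as a collider, and the first and last segments give $A\sim\Yi\sim Z$. Neither is possible for odds type. There, $Z\perp A\mid Y$ under $P$, which gives equalized odds.

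Suppose the type is parity or instrument. In the split graph, let $N(u)$ be the set of ancestors of $u$, including $u$ but excluding $A$ and $\Yo$. Join two selection nodes when their sets $N$ intersect. For each connected class, the union of its sets $N$ is a \emph{block}. Each remaining node other than $A,\Yo$ is a block by itself. Say that $A$ or $\Yo$ \emph{touches} a block if it is an ancestor of one of the block's selection nodes. Say that $\Yi$ or $Z$ touches a block if its set $N$ meets the block.

Two terminals that touch the same block are linked. To see this, concatenate the directed paths that witness the touching and the intersections of the sets $N$. The colliders of the resulting walk are exactly its selection nodes, and its interior avoids $A,\Yi,\Yo$.

For fixed $(a,y)$, the event $S=1$ is an intersection of events, one for the noises of each block. The blocks therefore remain independent given $S=1$. The acceptance probability and conditional law of a block depend on $a$ only if $A$ touches it, and on $y$ only if $\Yo$ does. In particular, $\Pr_{a,y}(S=1)$ is a function of $a$ divided by an admissible weight $v(a,y)$. It is positive because $P(a,y)>0$.

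Now $\Yi$ is a function of $a$ and the blocks it touches, whose laws do not depend on $y$ because $\Yo\nsim\Yi$. Likewise, $Z$ is a function of $y$ and the blocks it touches, whose laws do not depend on $a$ because $A\nsim Z$. The laws of blocks touched by both depend on neither. Draw these shared blocks once. Draw the other blocks of $\Yi$ separately for each $a$, and the other blocks of $Z$ separately for each $y$. This defines variables $(Y_a)_a,(Z_y)_y$, and \eqref{eq:split} becomes
\[
v(a,y)P(a,y,z)=c_a\Pr(Y_a=y,\ Z_y=z)
\]
for some $c_a>0$. This is the instrumental condition after reweighting.

For parity type, $\Yo$ is not an ancestor of $Z$ and touches none of its blocks. We can then take all $Z_y$ equal, with law $\mu$, and obtain
\begin{equation}\label{eq:parity}
\sum_y v(a,y)P(a,y,z)=c_a\,\mu(z).
\end{equation}
This is parity after reweighting. Both conclusions pass from $Z$ to $f(Z)$.

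\emph{Sufficiency.} On a link, let the sources be uniform on a finite alphabet. Let each register with an incoming edge copy its neighbor, and let each test demand that its two inputs agree. After selection, all registers on the link are equal. This gives three operations.
\begin{itemize}
\item A link from $A$ or $\Yo$ to $\Yi$ or $Z$ \emph{sends} $a$ or $y$ to its other end. The acceptance probability does not depend on the value sent.
\item A link $\Yi\sim Z$ \emph{shares} a variable with any finite law between its ends. Give one source that law. Acceptance is again independent of the value.
\item We can \emph{select} with probability proportional to $1/v$ for any admissible $v$. On a link $A\sim\Yo$, choose a collider, send $a$ and $y$ to it from the two sides, and accept with that probability. For a function of $y$, use a directed path from $Y$ to a selection node.
\end{itemize}

For parity or instrument type, it is enough to realize the reweighted law $P'$ and then select by $1/v$. Draw $A$ from $P'(a)$ and send it to $\Yi$. For parity type, share $D\sim P'(d)$, draw $Y$ from $P'(y\mid a,D)$, and output $D$. For instrument type, share $((Y_a)_a,(D_y)_y)$, set $Y=Y_a$, send $y$ to $Z$, and output $D_y$.

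Suppose next that the type is odds or that $A\sim Z$. First realize the desired margin $P(a,y)$. If $A\sim\Yi$, send $a$ and draw $Y$ from $P(y\mid a)$. Otherwise draw $A$ and $Y$ independently from their margins and, if $A\sim\Yo$, select in proportion to $P(a,y)/(P(a)P(y))$. Condition 1 covers the case with neither link.

If $A\sim Z$, send $a$ to $Z$. If $\Yo\sim Z$, send $y$ to $Z$. If $\Yo\nsim Z$, then $\Yi\sim Z$, and we share the finite noise used to draw $Y$. This noise determines $Y$ when $A\nsim\Yi$. When $A\sim\Yi$, the type is not odds, so $Z$ also holds $a$ and again determines $Y$. Using an extra noise register in $Z$, the predictor can now draw $D$ from $P(d\mid a,y)$. For odds type, this needs only $y$.

In the remaining case, $A\sim\Yi\sim Z$ and $\Yo\sim\Yi$. Let $A$ be uniform, share a uniform $D$, and send both $a$ and $y$ to $\Yi$. On reading $(a,y,d)$, let $\Yi$ output $y$ with probability $P(a,y,d)$, and some other label otherwise. By \eqref{eq:split}, the law of $(A,Y,D)$ after selection is $P$.

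Finally, mixing every table with a small amount of the uniform distribution changes the audit arbitrarily little. Lemma~\ref{lem:reg} then gives the density claim.
\end{proof}

\corfive*
\begin{proof}
Write $p_{ay}(d)=P(y,d\mid a)$ and $\pi_a=P(Y=1\mid a)$. The instrumental condition gives $p_{ay}(d)\le\Pr(D_y=d)$, and hence \eqref{eq:pearl}.

Conversely, assume \eqref{eq:pearl}, and name the labels so that $\Delta=\pi_0+\pi_1-1\ge0$. Then $\sum_d\min(p_{01}(d),p_{11}(d))\ge\Delta$. Choose a measure $m\le\min(p_{01},p_{11})$ of mass $\Delta$. Give $(Y_0,Y_1)$ the values $(1,1),(1,0),(0,1)$ with probabilities $\Delta,1-\pi_1,1-\pi_0$. In these three cases, draw $D_1$ in proportion to $m$, $p_{01}-m$, and $p_{11}-m$. In the last two, draw $D_0$ in proportion to $p_{10}$ and $p_{00}$. This realizes the instrumental condition.

Some reweighting $v(y)$ always makes $\pi_0+\pi_1=1$, and then \eqref{eq:pearl} is automatic. So the criterion for instrument type is vacuous unless the admissible weights are constant. This leaves five criteria, realized in rows (b), (a), (d), (e), and (g) of Table~\ref{tab:ex}. The following audits show that they are distinct and nonvacuous.
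\begin{center}
\begin{tabular}{lccccc}
\toprule
Audit & Eq.\ odds & Parity & $v(y)$ & $v(a,y)$ & \eqref{eq:pearl}\\
\midrule
$D=Y$, $\pi_0\ne\pi_1$ & yes & no & no & yes & yes\\
$D=A\oplus Y$, $\pi_0+\pi_1\ne1$ & no & no & yes & yes & no\\
$D=A\oplus Y$, $\pi_0+\pi_1=1$ & no & yes & yes & yes & yes\\
$D=A$, $\pi_0+\pi_1\ne1$ & no & no & no & no & no\\
\bottomrule
\end{tabular}
\end{center}
\end{proof}

\subsection{Indistinguishable inputs}

In the constructions below, $x=(z,w)$ denotes a configuration of the features. Given positive tables, consider $x,x'$ with $P(Y\mid z)\ne P(Y\mid z')$. They form a \emph{tie} if $P(A,Y\mid x)=P(A,Y\mid x')$. They form a \emph{row tie} if $P(Y\mid a,x)=P(Y\mid a,x')$ for every $a$, and a \emph{one-row tie} if this holds for some $a$.

\begin{lemma}\label{lem:tie}
If some positive tables have a tie, $G$ is not learnable. If these tables are relevant, $G$ is not learnable within relevant regular models. If some positive tables have a one-row tie, $G$ is not learnable from revealing inputs.
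\end{lemma}

\begin{proof}
For a tie, $P(a,y,x')=rP(a,y,x)$ for a constant $r>0$. Append to a node of $W$ an independent bit that is $r$ times as likely to be $0$ as $1$. Then $(x,0)$ and $(x',1)$ have the same joint probability with every $(a,y)$. Apply Lemma~\ref{lem:reg}, giving these two points the same extra coordinates. Choose any encoding, and form a second one by exchanging the codes of the two points. The law of $(A,Y,X)$ is unchanged, but $f^*$ changes. Independent coordinates preserve relevance. For a one-row tie at $a$, apply the same argument to $(a,x)$ and $(a,x')$.
\end{proof}

It suffices to construct ties with $\mathcal A=\mathcal Y=\{\pm1\}$. For larger sets, fix surjections onto $\{\pm1\}$, draw each value uniformly from the fiber over its sign, and let children read only the sign. This preserves positivity, relevance, and all three kinds of tie. From now on, all registers are signs and $A$ is uniform before selection.

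We use walks with ends in $\{A,Y\}\cup Z\cup W$ and at most one end $\Yi$. Such a walk is \emph{incoming} if it has an end $\Yi$. It is \emph{clean} if its interior noncolliders are latent and its colliders are features or selection nodes. The \emph{sign} of a clean walk is the product of the registers at its feature colliders and its ends, omitting an end $\Yi$.

\begin{lemma}\label{lem:wire}
For any finite collection of clean walks, there are positive tables for which $P(a,y,x)$ is proportional to the product of:
\begin{enumerate}
\item a factor $1+\theta\sigma$ for each walk that is not incoming, where $\sigma$ is its sign and $\theta\in(0,1)$ can be chosen freely for each walk;
\item one factor $q(y\mid\sigma_1,\dots,\sigma_r)$, where the $\sigma_i$ are the signs of the incoming walks and $q$ is any positive probability kernel.
\end{enumerate}
We may also include a link from $A$ or $Y$ stopped at its first node of $Z$, whose register we call $\xi$. Let $\chi$ be its first feature register. The link contributes as its clean initial segment up to $\chi$ does, times a positive function $h$ of its feature registers. Summing over its registers in $W$ turns $(1+c\chi)h$ into a fixed multiple of $1+c\tau\xi$, for some $\tau>0$ and all $c$.
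\end{lemma}

\begin{proof}
For each walk choose $\rho\in(0,1)$. Sources are uniform. A register with one incoming value $s$ equals $u$ with probability $(1+\rho su)/2$. A feature collider with incoming values $s,s'$ equals $u$ with probability $(1+\rho ss'u)/2$. A test passes with probability $(1+\rho ss')/2$. These probabilities are all strictly between $0$ and $1$.

Each interior noncollider appears in exactly two consecutive factors, and
\[
\sum_{s=\pm1}(1+\alpha s)(1+\beta s)=2(1+\alpha\beta).
\]
Summing out the latent registers of a clean walk therefore leaves a multiple of $1+\theta\sigma$, where $\theta$ is a positive power of $\rho$. For the $i$th incoming walk, it leaves $1+\theta\eta_i\sigma_i$, where $\eta_i$ is the register at $\Yi$.

If $Y$ is drawn from $q_0(y\mid\eta)$, summing over $\eta$ gives
\[
(T_\theta q_0)(y\mid\sigma)=\sum_\eta q_0(y\mid\eta)\prod_i\frac{1+\theta\eta_i\sigma_i}{2}.
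\]
The linear map $T_\theta$ fixes constants and tends to the identity as $\theta\to1$. For $\theta$ near $1$, then, $q_0=T_\theta^{-1}q$ is a positive probability kernel.

For the last assertion, split the link at its feature registers $\chi=u_1,\dots,u_k=\xi$. Each piece is clean, so $h=\prod_{j<k}(1+\theta_ju_ju_{j+1})$. The summation identity gives $\tau=\prod_{j<k}\theta_j$.
\end{proof}

If no walk is incoming, we take $Y$ uniform. We will often use $1+yu/3\propto2^{yu/2}$ for signs $y,u$.

\begin{lemma}\label{lem:tilt}
Suppose some walk from $A$ to $W$ avoids $Y$ and is open given $Z,S$. Then any construction from Lemma~\ref{lem:wire} with a row tie extends to one with a tie. Relevance is preserved.
\end{lemma}

\begin{proof}
Start the walk at its last visit to $A$ and stop at the next node of $W$. It is then clean. Adding it multiplies the law by $1+\theta a\omega$, where $\omega$ is the product of its feature registers. This does not change $P(Y\mid a,x)$. Summing over its end in $W$ gives a constant, so it does not change $P(Y\mid z)$.

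A row tie means that $P(a,y,x')=r(a)P(a,y,x)$. Giving $x$ and $x'$ opposite values of $\omega$ multiplies $r(1)/r(-1)$ by $((1+\theta)/(1-\theta))^{\pm2}$. Equal values leave it unchanged. We can therefore make this ratio $1$.
\end{proof}

If $G$ is not purely spurious, we use three kinds of walk.
\begin{enumerate}
\item A link from $Y$ to $Z$, stopped at its first node of $Z$. Its first feature register is $\chi_1$ and its last is $\xi$.
\item A walk from $Y$ to $W$, open given $A,Z,S$, whose interior avoids $Y$ and $W$. The product of its feature registers is $\chi_2$.
\item A walk from $A$ to $Y$, open given $Z,W,S$, whose interior avoids $A$ and $Y$. The product of $a$ and its feature registers is $\chi_3$.
\end{enumerate}
The first kind exists by our standing assumption, the second because $G$ is not purely spurious, and the third whenever $A\not\perp_G Y\mid Z,W,S$. The last two kinds are clean.

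\begin{lemma}\label{lem:three}
Choose walks of kinds 1 and 2, and optionally one of kind 3. There is a construction on them with a row tie. It is a tie unless walk 3 is incoming and exactly one of walks 1 and 2 is incoming. If walk 3 is included, the construction is relevant.
\end{lemma}

\begin{proof}
Set $\chi_3=0$ if walk 3 is omitted. Let $t$ be the sum of the $\chi_i$ over the incoming walks, and let $M(t)=2^{t/2}+2^{-t/2}$. In Lemma~\ref{lem:wire}, take $q=2^{yt/2}/M(t)$, and take $\theta=1/3$ for the other walks. Then
\begin{equation}\label{eq:three}
P(a,y,x)\propto h(x)\,\frac{2^{y(\chi_1+\chi_2+\chi_3)/2}}{M(t)} .
\end{equation}
The odds of $Y=1$ given $(a,x)$ are $2^{\chi_1+\chi_2+\chi_3}$, which proves the relevance claim.

In $x$, set all feature registers of walk 1 to $1$ and set $\chi_2=-1$. In $x'$, set them to $-1$ and set $\chi_2=1$. Use the same registers for walk 3 in both. The odds then agree for each $a$. The whole tables are proportional if $t$ does not depend on $a$ or if $t$ is the same at both points. This covers every case except the stated one.

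It remains to compare $P(Y\mid z)$. Summing \eqref{eq:three} over $a$ and over the end of walk 2 in $W$ sums over $\chi_3$ and $\chi_2$, and leaves $h(x)F(y,\chi_1)$ for some $F$. Reversing all signs shows that $F(-y,-\chi_1)=F(y,\chi_1)$. For $y=1$, every term of $F$ is strictly increasing in $\chi_1$. Hence $F\propto1+cy\chi_1$ with $c>0$. Lemma~\ref{lem:wire} gives $P(y\mid z)=(1+c\tau y\xi)/2$, which differs at the two points.
\end{proof}

\subsection{Learning}

\thmlearn*
\begin{proof}
($2\Rightarrow3$). Since $G$ is purely spurious, $R_a(x)=P(Y=\cdot\mid a,z)$. Every $g_v$ is therefore a function of $Z$. Moreover, $f^*(x)=\sum_aP(a\mid z)R_a(x)$.

If $Y\perp_G A\mid Z,S$, every $R_a$ equals $f^*$, and any $v$ works. For parity type, \eqref{eq:parity} holds. For odds type, it holds with $v=1/P(a,y)$, because its left side is then $\sum_yP(z\mid y)$. In both cases, replace $v(a,y)$ by $v(a,y)/c_a$ to get
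\[
P(a,z)\sum_yv(a,y)R_a(x)_y=\mu(z).
\]
Thus $\lambda_a(x)=P(a\mid z)$ and $g_v=f^*$.

($3\Rightarrow1$). The observed law determines the family $\{g_v\}$, and $f^*$ is its unique member of least risk.

($1\Rightarrow2$). We construct a tie whenever condition 2 fails, and apply Lemma~\ref{lem:tie}. If $G$ is not purely spurious, use Lemma~\ref{lem:three} without walk 3.

Suppose $G$ is purely spurious. Then the first feature on any link from $Y$, if there is one, lies in $Z$. Also, a directed path from $A$ stopped at its first feature must avoid $Y$. Such a path exists because $W\neq\emptyset$, so by Lemma~\ref{lem:tilt} a row tie suffices. Since condition 2 fails, $Y\not\perp_G A\mid Z,S$ and the type is neither odds nor parity. There are three cases.

\emph{Case 1: $A\sim Z$.} Take a walk from $A$ to $Y$ that is open given $Z,S$ and whose interior avoids both ends. It avoids $W$ because $G$ is purely spurious, so it is clean. Let $\zeta$ be the product of its feature registers. Together with a link from $A$ to $Z$, Lemma~\ref{lem:wire} gives
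\[
P(a,y,x)\propto(1+ay\zeta/2)(1+\theta a\chi)h(x),\qquad P(y\mid z)=\tfrac12\bigl(1+\theta\tau y\zeta\xi/2\bigr).
\]
Here $P(Y\mid a,x)$ depends only on $a\zeta$. Fixing $\zeta$ and reversing $\xi$ gives a row tie.

In the other cases, $A\nsim Z$ and $A\sim\Yi\sim Z$. A link $A\sim\Yi$ contains no node of $Z$, and hence no feature. A link from $Y$ stopped at its first node of $Z$ has no interior feature. We can therefore let the kernel $q$ read $a$ and a register $\xi$ in $Z$.

\emph{Case 2: $\Yo\sim Z$.} Let $\xi'$ be the end register of such a link. Give $q$ the odds $2^{a-\xi}$, so that
\[
P(a,y,\xi,\xi')\propto\frac{2^{y(a-\xi+\xi')/2}}{M(a-\xi)} .
\]
At both $\xi=\xi'=1$ and $\xi=\xi'=-1$, the odds of $Y=1$ in group $a$ are $2^a$. After summing over $a$, the odds are $14/13$ and $13/14$, respectively. This is a row tie.

\emph{Case 3: $\Yo\nsim Z$ and $\Yo\sim\Yi$.} The last link contains no node of $Z$, and hence no feature. It is an incoming walk with sign $y$. Thus $P(a,y,\xi)\propto q(y\mid a,\xi,y)$, which can be made proportional to any positive table. Choose $(1+ay/2)(1+a\xi/2)$. Then $P(Y\mid a,\xi)$ does not depend on $\xi$, while $P(y\mid\xi)=(1+y\xi/4)/2$. This is a row tie.
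\end{proof}

\corlower*
\begin{proof}
Take the two models from Lemma~\ref{lem:tie}, with losses $J_1,J_2$. Predictors on their common finite support form a compact set. Each $J_i$ is continuous and vanishes only at that model's $f^*$. Hence $J_1+J_2\ge4c$ for some $c>0$. The samples have the same law in both models, so $\E J_i(\hat f)\ge2c$ for some $i$.

For fixed $n$ and the noise used in Lemma~\ref{lem:reg}, this expectation is continuous in the tables. In a discrete Bayesian network whose nodes each have at least two states, the unfaithful tables have Lebesgue measure zero \cite{meek}. A sufficiently close faithful model is regular and has $\E J(\hat f)\ge c$.
\end{proof}

\thmreveal*
\begin{proof}
In case (ii), $Y\perp(A,W)\mid Z$ under $P$. Hence $f^*(X)=P(Y=\cdot\mid X)$. This minimizes risk, and it is calibrated because $X$ determines $A$.

In case (i), $f^*$ satisfies equalized odds. For each $a$, define
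\[
P_a(y,z,w)=P(y)P(z,w\mid y,a)=P(y,z)P(w\mid z,a).
\]
The second equality uses $Z\perp A\mid Y$ and $W\perp Y\mid Z,A$. Under $P_a$, put $X=\phi(a,Z,W)$. If $f$ satisfies equalized odds, then $(Y,f(X))$ has the same law under $P_a$ as under $P$. Since $\E_{P_a}[e_Y\mid X]=f^*(X)$,
\[
L(f)-L(f^*)=\E_{P_a}\|f-f^*\|^2=\sum_yP(y)\,\E_P\bigl[\|f-f^*\|^2\mid a,y\bigr].
\]
Average over $a$ with weights $P(a)$, and use $P(a,y)\le\kappa P(a)P(y)$. This proves the inequality, and with it uniqueness and learnability.

For necessity, any context that fails condition 2 of Theorem~\ref{thm:learn} has a tie, and hence a one-row tie. Only purely spurious contexts of parity type remain. As in the preparation for Cases 2 and 3, we can obtain $P(a,y,\xi)\propto q(y\mid a,\xi)$ for any positive kernel. Take $q(1\mid1,\xi)=1/2$ and $q(1\mid-1,\xi)=1/2+\xi/4$. The two values of $\xi$ form a one-row tie at $a=1$, and Lemma~\ref{lem:tie} applies.
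\end{proof}

\thmbeyond*
\begin{proof}
\emph{Sufficiency.} Only the label-mediated case needs proof. Because $W\perp A\mid Y,Z$ under $P$, the matrix $C(x)$ has entries $P(a\mid y,z)$ and is a function of $z$. Because $A\nsim\Yo$, equation \eqref{eq:parity} holds with a weight $v(y)$. It reads
\[
C(x)\,u(z)=(c_a)_{a\in\mathcal A},\qquad u(z)_y=\frac{v(y)P(y,z)}{\mu(z)} .
\]
By relevance, the two columns of $C(x)$ are distinct probability vectors, so they are linearly independent. Within a given model, $u(z)$ is therefore a function of $C(x)$. So is $f^*(x)_y\propto u(z)_y/v(y)$. The tower property gives $f^*(X)=P(Y=\cdot\mid C(X))$, which the observed law determines.

\emph{Necessity.} The constructions in Cases 1--3 above are relevant, which settles purely spurious contexts. Suppose that $G$ is not purely spurious and is learnable within relevant regular models. By Lemma~\ref{lem:tie}, no relevant construction has a tie. Lemmas~\ref{lem:tilt} and~\ref{lem:three} then give two facts.
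\begin{enumerate}
\item[(F1)] No walk from $A$ to $W$ that avoids $Y$ is open given $Z,S$.
\item[(F2)] For every choice of walks of the three kinds, walk 3 is incoming and exactly one of walks 1 and 2 is incoming.
\end{enumerate}

Take a directed path from $A$ to $W$, stopped at its first feature. By (F1), it passes through $Y$. Its first part is a walk of kind 3 and shows that $A\sim\Yi$. Its second part is a walk of kind 2 that is not incoming. By (F2), every walk of kind 1 is incoming, so $\Yi\sim Z$ and $\Yo\nsim Z$. By (F2) again, no walk of kind 2 is incoming. The first feature on a link from $\Yi$, if there is one, therefore lies in $Z$. In particular, a walk of kind 1 has no interior feature. Fix such a walk and the two directed walks. We verify the four remaining conditions.

\emph{$W\perp_G A\mid Y,Z,S$.} Otherwise, take an open walk from $A$ to $W$ that does not return to $A$. By (F1), it visits $Y$, necessarily as a collider. The part after its last visit to $Y$ contains an incoming walk of kind 2, which is impossible.

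\emph{$A\nsim Z$.} Otherwise, stop a link from $A$ to $Z$ at its first feature, which lies in $Z$ by (F1). Add this walk to the construction \eqref{eq:three} on our three fixed walks. As in Lemma~\ref{lem:tilt}, choose its strength and end register so that $P(A,Y\mid x)=P(A,Y\mid x')$. The only register in $W$ is $\chi_2$, and it enters only through the factor $2^{y\chi_2/2}$. The odds of $Y=1$ given $z$ are therefore $2^{-\chi_2}$ times the odds given $x$. Since $x$ and $x'$ have opposite $\chi_2$, they form a tie in a relevant construction, a contradiction.

\emph{$A\nsim\Yo$.} Such a link would contain no feature, by (F1) and $A\nsim Z$. It would be a walk of kind 3 that is not incoming, contrary to (F2).

\emph{$\Yo\nsim\Yi$.} Such a link would contain no node of $Z$, because $\Yo\nsim Z$, and hence no feature. As in Case 3, we could then realize any positive table on $(a,y,\xi)$. Adding the directed walk from $Y$ to $W$, we could obtain
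\[
P(a,y,\xi,\chi_2)\propto2^{y(a+\xi+\chi_2)/2}.
\]
This is relevant, and the odds of $Y=1$ given $z$ are $2^\xi$. The points $(\xi,\chi_2)=(1,-1)$ and $(-1,1)$ form a tie, a contradiction.

Hence $G$ is label-mediated.
\end{proof}

\end{document}
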